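# A Quasi-Polynomial Approximation Scheme with Tolerance Slack for Refueling Station Location on Planar Networks with Gravity Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refueling station location problem with routing (RSLP-R) asks for $p$ stations that serve as much flow as possible, given a vehicle range and a tolerance for deviating from shortest paths. We give an approximation scheme for undirected planar networks whose flows are within a constant factor of a gravity model. We assume a single range, a fixed tolerance ratio, polynomially bounded integer data, edges no longer than the range, and that every node can host a station. For each fixed $\varepsilon>0$, the algorithm runs in quasi-polynomial time and covers at least $1-\varepsilon$ times the optimal flow, using routes at most $1+\varepsilon$ times the tolerated length. The budget and the range are respected exactly. The proof shows that any station set can be given a shallow recursive structure, at almost no loss of service and with no additional station. If planarity, the gravity assumption or the slack in the tolerance is dropped, the problem becomes at least as hard to approximate as densest $k$-subgraph.

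## 1. Introduction

This paper asks how closely the refueling station location problem with routing (RSLP-R) can be approximated on road networks. In this problem, vehicles of limited range travel between origin-destination (OD) pairs. A pair is covered if the stations support a trip whose length the drivers tolerate, and $p$ stations are to be placed so as to maximize the covered flow. A long trip needs several stations, none of which serves it alone. The objective is therefore not submodular, and the classical guarantee for greedy maximum coverage does not apply.

Building on the flow-capturing model of Hodgson (1990), Kuby and Lim (2005) introduced the problem with fixed paths. MirHassani and Ebrazi (2013) and Capar et al. (2013) gave more efficient formulations. Kim and Kuby (2012, 2013) allowed deviations and proposed heuristics. Exact methods for this version include the branch-and-price algorithm of Yıldız, Arslan, and Karaşan (2016) and the branch-and-cut algorithm of Arslan et al. (2019). More recent work treats capacities (Nordlund, Tassiulas, and Lange 2023) and the strength of formulations (Sugishita, Carvalho, and Atallah 2024).

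Our starting point is a contrast in the experiments of Arslan et al. (2019). Their root gaps stay below 5% on a California road network with gravity flows, but reach 50% on random networks. This raises the question of whether road geometry and gravity flows make the problem easier in a provable sense. Approximation guarantees exist for covering all trips with few stations (Funke, Nusser, and Storandt 2015, Agarwal, Pan, and Victor 2016). For maximum coverage we know of no earlier constant-factor guarantee, even on planar networks with gravity flows and a relaxed tolerance.

Two lines of work in network design are closely related. The first bounds the length of each route. For planar length-constrained Steiner forest with $k$ pairs, Hershkowitz et al. (2026) obtain length slack $1+\varepsilon$ at $O(\varepsilon^{-2}\log^5k)$ times the optimal cost, improving on Chekuri and Jain (2026). Their model allows arbitrary pairs and costs unrelated to lengths. The second line gives approximation schemes when only connectivity is required. Examples are the schemes of Bateni and Hajiaghayi (2012) for product demands in the Euclidean plane, and of Cohen-Addad (2022) and Le (2026) for $k$-MST in planar and minor-free graphs. These problems have neither a range nor a tolerance.

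We prove that the RSLP-R on planar networks with gravity flows has a quasi-polynomial approximation scheme in which the tolerance is the only relaxed constraint (Theorem 1). The network is undirected, every node is a candidate site, no edge exceeds the common range, and the data are polynomially bounded integers. The argument has three parts.

1. A station set consists of a few nearly straight chains and a remainder. A number of stations proportional to the remainder, up to a polylogarithmic factor, can be saved with little loss of service.
2. The set can be decomposed recursively by adding even fewer stations than were saved. The chains are decomposed for free.
3. Under gravity flows, a small weighted sample of origins describes how a region interacts with the rest of the network. This permits dynamic programming.

Several ingredients are borrowed. Paying for a decomposition with the excess of a path over a shortest one is an idea from orienteering (Blum et al. 2007, Chen and Har-Peled 2008). We extend it to networks of routes through low-stretch spanning trees (Elkin et al. 2008). Separators built from a small sample appear in Pilipczuk, van Leeuwen, and Wiese (2020). The form we use, with shortest paths rooted at a hitting set of heavy balls, appears in Le (2026). We also use portals in the manner of Arora (1998), the tree covers of Chang et al. (2023), and the sensitivity sampling of Langberg and Schulman (2010).

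Section 2 states the theorem and the structural results. Section 3 gives the algorithm, and Section 4 the hardness results.

## 2. Definitions, Main Result and Structural Analysis

Let $G=(N,E)$ be a connected undirected graph with $n\ge3$ nodes, each of which can host a station. The range $r$ is a positive integer, and each edge has an integer length between $1$ and $r$. We write $\delta_{ij}$ for shortest path distances. A *demand* is an unordered pair $q=\{o,d\}$ of distinct nodes, with a rational flow $f_q=f_{od}\ge0$. The total flow of a set $Q$ of demands is $f(Q)$.

A *route* for $q$ through a station set $X\subseteq N$ is a sequence $(o,x_1,\dots,x_m,d)$ with $m\ge1$ and all $x_i\in X$. We allow $x_1=o$ and $x_m=d$. Two consecutive entries $i,j$ form a *leg* of length $\delta_{ij}$. The first and last legs must have length at most $r/2$, and the others at most $r$. This is the half-tank convention used by Arslan et al. (2019).

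Let $D_X(q)$ be the least length of a route, or $\infty$ if there is none. For a tolerance ratio $\tau\ge1$, put
$$\operatorname{val}_\tau(X)=f\big(\{q=\{o,d\}:D_X(q)\le\tau\delta_{od}\}\big).$$

**Definition 1.** Given a budget $p\le n$, the RSLP-R is to maximize $\operatorname{val}_\tau(X)$ subject to $|X|\le p$. Its optimal value is $\mathrm{OPT}_\tau$.

**Definition 2.** The flows are *$(\beta,\kappa)$-gravity flows* with integer populations $w_i\ge0$ if, for some $f_0>0$ and all $o\ne d$,
$$f_0\,w_ow_d\,\delta_{od}^{-\beta}\ \le\ f_{od}\ \le\ \kappa f_0\,w_ow_d\,\delta_{od}^{-\beta}.$$

The usual gravity model has $\kappa=1$. Let $U=\max\{n,r,\max_iw_i\}$, omitting the last term when there are no populations.

**THEOREM 1.** *There is an absolute constant $c$ with the following property. Fix $\varepsilon\in(0,1)$, $\tau\ge1$, $\beta\ge0$ and $\kappa\ge1$. Given an instance as above with $G$ planar and $(\beta,\kappa)$-gravity flows, one can find $X\subseteq N$ with*
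$$|X|\le p\qquad\text{and}\qquad\operatorname{val}_{(1+\varepsilon)\tau}(X)\ge(1-\varepsilon)\,\mathrm{OPT}_\tau$$
*in time $2^{O(\log^cU)}$ times a polynomial in the input size.*

We derive the theorem at the end of Section 3. All propositions are proved in the Appendix.

### 2.1. Layouts

For each nonempty $C\subseteq N$, fix by a deterministic rule a spanning forest that joins every node to a nearest node of $C$ by a shortest path. The path from a node $z$ to its root is the *spoke* of $z$.

A *cut of order $\omega$* is a node set obtained as follows. Choose $C$ with $|C|\le\omega$ and delete the nodes of at most $\omega$ spokes. List the remaining components by their smallest node, and take the union $W$ of an initial segment of the list. There are $n^{O(\omega)}$ such cuts. Every path from $W$ to $N\setminus W$ meets one of the chosen spokes.

Put $H=\lceil\log_{8/7}n\rceil$. A *layout* is a rooted binary tree of depth at most $H$ in which each vertex $t$ has a *cell* $N_t\subseteq N$ and a station set $S_t\subseteq N$. The root has cell $N$. Each internal vertex has a cut $W_t$, and its children have cells $N_t\cap W_t$ and $N_t\setminus W_t$. Stations need not lie in their cell.

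The *cost* of the layout is $\sum_t|S_t|$. It has *width $\omega$* if all its cuts have order $\omega$ and all $|S_t|\le\omega$.

We regard the stations of $S_t$ as objects placed at $t$, so a node may have copies at several vertices. Each node also has a separate *terminal* object, placed at the leaf whose cell contains it. A route through the layout runs from one terminal to another through stations. It obeys the same length limits as before, and each leg must be *compatible*: its ends are placed at the same vertex, or one is placed at an ancestor of the other.

Let $D_L(q)$ be the least length of such a route in layout $L$. If $X=\bigcup_tS_t$, then $|X|$ is at most the cost of $L$, and $D_X\le D_L$.

### 2.2. Structural Analysis

The results of this subsection hold for arbitrary flows. Let $X$ be a station set, and let $Q$ be a set of demands on which $D_X$ is finite. A station set or layout $X'$ *$\gamma$-preserves* $(X,Q)$ if the demands $q\in Q$ with $D_{X'}(q)\le(1+\gamma)D_X(q)$ have total flow at least $(1-\gamma)f(Q)$.

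A set $Z\subseteq N$ is *$k$-thin* if, for every node $i$ and every $R\ge0$, at most $k(1+R/r)$ nodes of $Z$ lie within distance $R$ of $i$. This is the growth rate of about $k$ straight chains of stations.

Our first proposition does not need planarity. It says that stations outside a thin set can be converted into savings.

**PROPOSITION 1.** *For $\gamma\in(0,1)$ there is a number $k=O(\gamma^{-2}\log^3n)$, depending only on $\gamma$ and $n$ and satisfying $k\ge1/\gamma$, with the following property. For every $(X,Q)$ there are a partition $X=Z\cup Y$ with $Z$ being $k$-thin, and a station set $X'$ that $\gamma$-preserves $(X,Q)$ and has $|X'|\le|X|-|Y|/k$.*

The second says that only stations outside the thin set make a decomposition more expensive.

**PROPOSITION 2.** *Let $G$ be planar, let $\gamma\in(0,1)$ and $k\ge1$, and let $X=Z\cup Y$ be a partition with $Z$ being $k$-thin. Then $(X,Q)$ is $\gamma$-preserved by a layout of cost at most $|X|+\gamma|Y|$ and width $(k\gamma^{-1}\log U)^{O(1)}$.*

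Applying Proposition 1 until the savings pay for Proposition 2 gives the main structural result.

**PROPOSITION 3.** *If $G$ is planar and $\varepsilon\in(0,1)$, every $(X,Q)$ is $\varepsilon$-preserved by a layout of cost at most $|X|$ and width $(\varepsilon^{-1}\log U)^{O(1)}$.*

## 3. Layout Problem

We now search for a nearly optimal layout of width $\omega$ and cost at most $p$. In this section $G$ is planar and the flows are $(\beta,\kappa)$-gravity flows. Multiplicative constants may depend on $\varepsilon,\tau,\beta,\kappa$, but degrees of polynomials do not.

### 3.1. Rounding the Distances

**PROPOSITION 4.** *For fixed $\varepsilon\in(0,1)$, one can compute in time polynomial in $U$ a family $\mathcal R$ of $O(\log^2U)$ triples $(V,V',\ell)$ with $V,V'\subseteq N$, closed under exchanging $V$ and $V'$, such that:*

*(i) $\ell\le(1+\varepsilon)\delta_{od}$ for all $o\in V$ and $d\in V'$;*

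*(ii) every pair $(o,d)$ with $o\ne d$ lies in $V\times V'$ for some triple with $\ell\ge\delta_{od}$.*

Let $\tilde\delta_{od}$ be the largest $\ell$ among the triples containing $(o,d)$. Then $\tilde\delta$ is symmetric and $\delta\le\tilde\delta\le(1+\varepsilon)\delta$. A layout $L$ *counts* the demand $q=\{o,d\}$ if $D_L(q)\le\tau\tilde\delta_{od}$. Let $\operatorname{cnt}(L)$ be the total counted flow.

### 3.2. Summarizing a Partial Layout

The *context* of a tree vertex consists of the station sets and cuts of its proper ancestors, together with the branch taken at each. A context determines the cell $M$ of the vertex and the list $A$ of its proper ancestors' stations, with $|A|\le H\omega$. A *completion* of the context is a choice of the whole subtree at that vertex, of cost at most $p$.

An *inner path* is a sequence of compatible legs whose intermediate objects are stations of the completion. We record three kinds of shortest inner path lengths:

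- $I_{uv}$ between stations $u,v\in A$;
- $a_o(u)$ between a terminal $o\in M$ and a station $u\in A$;
- $I'_{od}$ between terminals $o,d\in M$.

These values, and all distances in a layout of cost at most $p$, lie in $\mathcal V=\{0,1,\dots,2U^2\}\cup\{\infty\}$.

Consider a full layout containing the completion. Let $J_{uv}$ be the distance in this layout between $u,v\in A$, with $J_{uu}=0$. Let $b_d(u)$ be the distance from $u$ to a terminal $d\notin M$. Every leg leaving the subtree ends in $A$. Hence $J$, the vectors $b_d$, and the distances between terminals outside $M$ depend on the completion only through $I$. Moreover,
$$D_L(\{o,d\})=\min_{u\in A}\{a_o(u)+b_d(u)\}\qquad(o\in M,\ d\notin M),\tag{1}$$
$$D_L(\{o,d\})=\min\Big\{I'_{od},\ \min_{u,v\in A}\{a_o(u)+J_{uv}+a_d(v)\}\Big\}\qquad(o,d\in M).\tag{2}$$

We cannot afford to record every vector $a_o$. For $a,b\in\mathcal V^A$, let $\phi(o,a;d,b)$ equal $f_{od}$ if $a(u)+b(u)\le\tau\tilde\delta_{od}$ for some $u\in A$, and $0$ otherwise. Define
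$$\Psi(d,b)=\sum_{o\in M}\phi(o,a_o;d,b)\qquad(d\notin M,\ b\in\mathcal V^A).$$
By (1), $\Psi(d,b_d)$ is the counted flow between $M$ and $d$.

Put $\zeta=1/\lceil8(H+1)/\varepsilon\rceil$. An *$m$-sketch* of the completion is a list of at most $m$ triples $(o,a,\mu)$, where $o\in M$, $a\in\mathcal V^A$, and $\mu\in[0,2U^2]$ is a multiple of $\zeta/m$, such that
$$(1-\zeta)\Psi(d,b)\le\sum_{(o,a,\mu)}\mu\,\phi(o,a;d,b)\le(1+3\zeta)\Psi(d,b)\quad\text{for all }d,b.\tag{3}$$

**PROPOSITION 5.** *There is an $m$, polynomial in $\omega$ and $\log U$, such that every completion has an $m$-sketch.*

This is the only place where the gravity assumption is used.

### 3.3. Dynamic Program

Process the contexts in order of decreasing depth, storing some completions for each. The *candidates* for a context are the completions of cost at most $p$ of two kinds:

- a leaf with at most $\omega$ stations;
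- at depth less than $H$, a set of at most $\omega$ stations and a cut of order $\omega$, together with a stored completion for each of the two resulting child contexts.

The *signature* of a candidate consists of its cost, its matrix $I$, and its lexicographically first $m$-sketch, found by exhaustive search. For each signature that occurs and each $J\in\mathcal V^{A\times A}$, store one candidate with that signature. Choose it to maximize the counted flow within $M$, as computed by (2). At the root, return the stored layout with the largest counted flow.

**PROPOSITION 6.** *The algorithm returns a layout of cost at most $p$ whose counted flow is at least $(1-\varepsilon)\operatorname{cnt}(L)$ for every layout $L$ of width $\omega$ and cost at most $p$. Its running time is $2^{\operatorname{poly}(\omega,\log U)}$ times a polynomial in the input size.*

*Proof of Theorem 1.* Put $\varepsilon'=\varepsilon/3$. Let $X^*$ be optimal, and let $Q$ be the set of demands it covers. By Proposition 3, some layout $L$ of cost at most $p$ and width $\omega=(\varepsilon^{-1}\log U)^{O(1)}$ $\varepsilon'$-preserves $(X^*,Q)$.

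Run the algorithm with accuracy $\varepsilon'$ and tolerance $(1+\varepsilon')\tau$. Since $\tilde\delta\ge\delta$, we have $\operatorname{cnt}(L)\ge(1-\varepsilon')\mathrm{OPT}_\tau$. The output therefore counts at least $(1-\varepsilon')^2\mathrm{OPT}_\tau\ge(1-\varepsilon)\mathrm{OPT}_\tau$. Each counted demand has a route of length at most $(1+\varepsilon')^2\tau\delta_{od}\le(1+\varepsilon)\tau\delta_{od}$. Return the union of the output's station sets. □

## 4. Computational Complexity

The densest $k$-subgraph problem (DkS) asks for $k$ vertices of a graph that induce the most edges. The next proposition shows that Theorem 1 needs gravity flows, planarity and the slack, unless DkS has a comparable scheme.

**PROPOSITION 7.** *Suppose an algorithm always finds $X$ with $|X|\le p$ and $\operatorname{val}_{1+\varepsilon}(X)\ge\alpha\,\mathrm{OPT}_1$, where $\alpha\le1$, on instances with polynomially bounded data in one of these settings:*

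*(a) $G$ is a tree, the flows lie in $\{0,1\}$, and $\varepsilon\ge0$;*

*(b) $G$ is arbitrary, the flows are gravity flows, and $0\le\varepsilon<1/3$;*

*(c) $G$ is planar, the flows are gravity flows, and $\varepsilon=0$.*

*Then one call to it, with polynomial additional work, gives an $\alpha$-approximation for DkS. In (b) and (c), any fixed $\beta\ge0$ may be used, with $\kappa=(4/3)^\beta$.*

Khot (2006) gives, for every $\nu>0$, a randomized reduction from satisfiability instances of size $m$ to approximating DkS within a constant factor depending on $\nu$. The reduction takes time $2^{O(m^\nu)}$. Thus none of these settings has a scheme as fast as that of Theorem 1 unless $\mathrm{NP}\subseteq\bigcap_{\nu>0}\mathrm{BPTIME}(2^{m^\nu})$. Under the exponential time hypothesis, none has a polynomial-time constant-factor approximation, because DkS has none (Manurangsi 2017).

## 5. Conclusions

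On planar networks with gravity flows, the zero-deviation problem is at least as hard to approximate as DkS. Under the assumptions of Theorem 1, an arbitrarily small additional deviation suffices to recover almost all of the optimal flow in quasi-polynomial time. No extra station and no extra range are needed. The underlying structural result, Proposition 3, holds for arbitrary flows.

The result concerns worst-case approximability, and its running time is too large for practical use. We leave open whether a polynomial-time scheme exists and whether the slack is needed for a fixed $\tau>1$. Directed networks, restricted candidate sites and multiple ranges are not covered by our analysis.

## Appendix. Proofs of the Propositions

### Proof of Proposition 1

Let $G^r$ be the graph on $N$ with an edge $e=ij$ of length $\delta_e=\delta_{ij}$ whenever $0<\delta_{ij}\le r$. Let $h(i,j)$ be the fewest edges on an $i$–$j$ path in $G^r$. If we follow a shortest path of $G$ and always jump as far as possible, any two consecutive jumps cover more than $r$. Hence
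$$h(i,j)\le2\delta_{ij}/r+1.\tag{4}$$
An $i$–$j$ path with $h(i,j)$ edges has length at most $3\delta_{ij}$. This is clear if $h(i,j)=1$, and otherwise follows from (4) and $\delta_{ij}>r$.

*A spanning forest.* If $f(Q)=0$, take $Z=X'=\emptyset$. Otherwise scale the flows so that $f(Q)=1$. Fix for each $q\in Q$ a shortest route without repeated stations. For each edge $e$ of $G^r[X]$, let $c_e$ be the sum of $f_q/D_X(q)$ over the routes that use $e$ between two stations. Then $\sum_ec_e\delta_e\le1$.

Elkin et al. (2008) show that a connected multigraph with $m$ edges and positive lengths has a spanning tree of average stretch $O(\log^2m\log\log m)$. The stretch of an edge is the tree distance between its ends divided by its length.

Apply this to each component of $G^r[X]$ that has an edge. If the component has $m$ edges, first replace each edge by $\max\{1,\lceil m\pi_e\rceil\}$ parallel copies, where $\pi_e$ is its share of the component's sum of $c_e\delta_e$ (zero if that sum is zero). This at most doubles $m$. We obtain a spanning forest $F$ of $G^r[X]$ with
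$$\sum_ec_e\delta_F(e)\le\alpha,\qquad\alpha=O(\log^3n),$$
where $\delta_F(e)$ is the distance in $F$ between the ends of $e$.

Give each $x\in X$ the weight
$$\psi(x)=f\big(\{q\in Q:x\text{ is the first or last station of }q\}\big)+\frac3\gamma\sum_{e\ni x}c_e\delta_F(e).$$
The total weight is at most $\bar\psi=2+6\alpha/\gamma$. Set $k=1+8\bar\psi/\gamma$.

*Partitioning the forest.* Root each tree. Repeatedly select a deepest vertex whose remaining subtree weighs more than $\gamma$, and cut off that subtree. Close the selected set under lowest common ancestors to obtain a set $B$ with $|B|\le2\bar\psi/\gamma$.

Each component of $F-B$ weighs at most $\gamma$, and has at most one neighbor above it and one below it. Call a component with two neighbors a *link*. There are at most $|B|$ links, since each is determined by its lower neighbor.

Merge the other components into *groups*, joining two groups whenever their combined weight is at most $\gamma$. At most $2\bar\psi/\gamma+1$ groups remain. The links and groups partition $X\setminus B$ into at most $k$ *parts*, each of weight at most $\gamma$.

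For a group $K$, put $Z_K=\emptyset$. For a link $K$ with neighbors $a,b$, the function $h(a,\cdot)$ changes by at most one along each edge of the $a$–$b$ path in $F$. We can therefore choose $Z_K\subseteq K$ with exactly one station for each value $1,\dots,h(a,b)-1$. Put
$$Z=B\cup\bigcup_KZ_K,\qquad Y=X\setminus Z.$$
By (4), $h(a,\cdot)$ takes at most $4R/r+3$ values on a ball of radius $R$. Such a ball contains at most $4|B|(1+R/r)$ nodes of $Z$, so $Z$ is $k$-thin.

*Saving stations.* If $Y=\emptyset$, take $X'=X$. Otherwise choose a part $K$ with $|K\setminus Z_K|\ge|Y|/k$ and delete it. If $K$ is a link, add the $h(a,b)-1$ internal nodes of an $a$–$b$ path in $G^r$ with the fewest edges. The resulting set $X'$ has $|X'|\le|X|-|Y|/k$.

Let $u,v\notin K$ lie in the same tree of $F$. Their tree path either avoids $K$ or traverses the link $K$ between $a$ and $b$. Hence their distance in $G^r[X']$ is at most three times their distance in $F$.

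Now take a route whose first and last stations are outside $K$. Bypass each maximal run of stations in $K$ in this way. The length increases by at most $3\sum\delta_F(e)$, summed over the edges of the route that meet $K$. By Markov's inequality, the routes that grow by a factor larger than $1+\gamma$ have total flow at most
$$\frac3\gamma\sum_{e\cap K\ne\emptyset}c_e\delta_F(e).$$
Adding the routes whose first or last station is in $K$, the total loss is at most $\psi(K)\le\gamma$. □

### Proof of Proposition 2

We use the following fact (Le 2026, Lemma 3), for which we include a short proof.

**LEMMA 1.** *Let $G$ be planar with nonnegative node weights, and let $\emptyset\ne C\subseteq N$. There are $O(\sqrt{|C|})$ spokes whose deletion leaves components of at most half the total weight.*

*Proof.* Triangulate $G$ and contract the spoke forest. The resulting plane multigraph has $|C|$ vertices, and so has treewidth $O(\sqrt{|C|})$. Its dual $\mathcal D$ satisfies the same bound, since planar duality increases treewidth by at most one (Bouchitté, Mazoit, and Todinca 2003). Loops and parallel edges can be subdivided before applying this result.

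The vertices of $\mathcal D$ are the triangles, adjacent across non-forest edges. Move each node's weight to an incident triangle. Some set of $O(\sqrt{|C|})$ triangles separates $\mathcal D$ into components of at most half the weight. Take the spokes of their corners.

If $u$ is on none of these spokes, the forest subtree below $u$ contains none of these corners. A walk around that subtree visits all its incident triangles and crosses only non-forest edges. All triangles at $u$ therefore lie in one of the components. Adjacent nodes share a triangle, and the lemma follows. □

*Parameters.* Put $\eta=\gamma/(32H)$. For any node weights and $\xi\in(0,1)$, there are $O(\xi^{-1}\log n)$ nodes that meet every open ball holding more than a fraction $\xi$ of the weight. Indeed, there are at most $n^2$ such balls, and by averaging some node meets a fraction $\xi$ of those not yet met.

Let $s=O(\sqrt{\xi^{-1}\log n})$ be the bound of Lemma 1 for a union of three such hitting sets. Choose $\xi$, with $1/\xi=O(k^2\eta^{-2}\log n)$, so that
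$$s\xi\le\frac{\eta}{100k}.\tag{5}$$
Set
$$\theta=\frac\eta{8s},\qquad\Pi=2+\lceil\log_{1+\theta}U^2\rceil,\qquad y_0=\frac{2s(3\Pi+149k)}\eta.$$
All of $1/\xi$, $s$, $\Pi$ and $y_0$ are polynomial in $k\gamma^{-1}\log U$. We take $\omega\ge16s$ to be a sufficiently large polynomial in the same quantity.

We start from the one-vertex layout with station set $X$ and a shortest route for each demand in $Q$. In each round we split every leaf with more than $\omega$ stations. Some demands are discarded, and we maintain a compatible route for all others. The station set of each leaf $t$ is partitioned as $Z_t\cup Y_t$, with $Z_t\subseteq Z$.

**Claim.** *A leaf $t$ with station set $P=Z_t\cup Y_t$, $|P|>\omega$, can be split by a cut of order $\omega$ so that:*

*(i) at most $\omega$ stations remain at $t$, and each child has at most $\frac78|P|$;*

*(ii) at most $\eta|Y_t|$ stations are added, and those placed at a child join its set $Y$;*

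*(iii) the discarded flow is at most $s\xi\sum_{o\in N_t}\nu(o)$, where $\nu(o)$ is the flow of the demands in $Q$ with end $o$;*

*(iv) each remaining route grows by at most $\eta$ times the total length of its legs that have an end placed at $t$.*

The claim implies the proposition. By (i), the process stops within $H$ rounds. No leg has ends at two different leaves, so each round multiplies route lengths by at most $1+\eta$. Each round discards at most $2s\xi f(Q)\le\eta f(Q)$. By (ii), at most $((1+\eta)^H-1)|Y|$ stations are added in all. Finally, $(1+\eta)^H\le1+\gamma$ and $H\eta\le\gamma$.

We prove the claim in five steps.

**Step 1: the cut.** Let $C$ be the union of hitting sets for three weights: the indicator of $P$, the indicator of $Y_t$, and $\nu$ restricted to $N_t$. Apply Lemma 1 to the indicator of $P$. From now on, "spoke" means one of the at most $s$ selected spokes.

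Let $W$ be the union of the longest initial segment of components that holds at most $\frac34|P|$ stations. Each component holds at most $\frac12|P|$, so the other components also hold at most $\frac34|P|$ in total.

The *height* of a node is its distance to $C$. For the spoke of $z$, let $B_z$ be the open ball around $z$ whose radius is the height of $z$. It misses $C$, so it holds at most a fraction $\xi$ of each of the three weights. Since the spoke is a shortest path to $C$,
$$x\text{ on the spoke has height }\rho\quad\Longrightarrow\quad\{u:\delta_{xu}<\rho\}\subseteq B_z.\tag{6}$$
Discard every demand with an end in some $N_t\cap B_z$. This gives (iii).

Put $R=r(8+\xi|Y_t|)$. Call a spoke node *low* if its height is at most $R$, and *high* otherwise.

**Step 2: isolating the high nodes at no cost.** On each spoke, divide the high nodes by height into the ranges $(R(9/8)^j,R(9/8)^{j+1}]$, $j\ge0$. There are $O(\log U)$ nonempty ranges. Consider one, with lowest node $y$ at height $\rho$. All its nodes lie within $\rho/8$ of $y$.

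By (6) and thinness, the open ball of radius $\rho$ around $y$ holds at most
$$\xi|Y_t|+k(1+\rho/r)\le3k\rho/r$$
stations of $P$. Between radii $\rho/4$ and $3\rho/4$ there are $\lfloor\rho/(2r)\rfloor\ge\rho/(3r)$ disjoint rings $\{u:\sigma<\delta_{yu}\le\sigma+r\}$. One of them holds at most $9k$ stations. Keep these stations at $t$, and call the ball $\{u:\delta_{yu}\le\sigma\}$ *sealed*. Since $r\le\rho/8$, every node within $r$ of a high node lies in a sealed ball.

If $|Y_t|<y_0$, also keep at $t$ all stations of $P$ within $R+r$ of a spoke's root. There are at most $y_0+sk(10+y_0)$ of these.

Let child $1$ have cell $N_t\cap W$, and let child $0$ have cell $N_t\setminus W$. Terminals follow their cells. A station not kept at $t$ goes to child $1$ if it lies in $W$ and in no sealed ball, and to child $0$ otherwise. Call a leg of a remaining route *bad* if its ends go to different children. All other legs stay compatible.

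No bad leg has an end in a sealed ball. Otherwise both ends lie within $\sigma+r<\rho$ of its center, and hence in $B_z$. Neither end is then a terminal, since the demand was not discarded. Neither lies in the ring, since the ring's stations stay at $t$. Both ends thus lie in the sealed ball and go to child $0$, a contradiction.

Consequently, exactly one end of a bad leg lies in $W$, and a shortest path between its ends meets a spoke. Fix such a spoke and a common node $x$, called the *crossing* of the leg. Both ends are within $r$ of $x$, so $x$ is low.

If $|Y_t|<y_0$, this places both ends within $R+r$ of the root. At least one end is a station, and it would have been kept at $t$. In this case there are no bad legs, and we add nothing. Steps 3 and 4 treat the case $|Y_t|\ge y_0$.

**Step 3: adding stations near the low nodes.** On the low part of each spoke, select two kinds of nodes.

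- The *portals* are the root and the lowest node in each nonempty height interval $[(1+\theta)^j,(1+\theta)^{j+1})$, $j\ge0$. There are at most $\Pi$ of them.
- The *relays* are the portals, together with the lowest and highest low nodes in each nonempty height interval $[jr/4,(j+1)r/4)$.

Consecutive relays either share an interval or are joined by an edge, so they are within $r$ of each other.

Add a station at $t$ for each portal, and a station at each child for each relay. Also *double* each station of $P$ that was sent to a child, lies in some $B_z$, and is within $2R$ of that spoke's root: add a copy of it at the other child. Copies of a node at the same vertex are identified.

The number of additions for one spoke is at most
$$\Pi+2(\Pi+8R/r+2)+\xi|Y_t|+k(1+2R/r)\le3\Pi+149k+19k\xi|Y_t|.$$
By (5) and $|Y_t|\ge y_0$, the total is at most $\eta|Y_t|$. This gives (ii).

Let $ab$ be a bad leg whose crossing $x$ has height $\rho$. Let $\pi(x)$ be the highest portal at or below $x$ on its spoke, so that $\delta_{x\pi(x)}\le\theta\rho$. We show that
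$$a\text{ reaches the portal }\pi(x)\text{ by valid compatible legs of total length at most }\delta_{ax}+3\theta\rho.\tag{7}$$
By symmetry, the same then holds for $b$.

Let $x'$ be the highest relay at or below $x$, and put $e=\delta_{xx'}\le\min\{r/4,\theta\rho\}$. Using copies in the child of $a$, we reach $x'$ in one of three ways.

- If $\delta_{xb}\ge e$, then $\delta_{ax'}\le\delta_{ab}$. The direct leg $ax'$ is valid whether $a$ is a station or a terminal.
- If $b$ is a terminal, then $a$ is a station and $\delta_{ax'}\le r/2+r/4$. Again $ax'$ is valid.
- Otherwise $b$ is a station with $\delta_{xb}<e\le\rho$, and by (6) it was doubled. Go from $a$ to the copy of $b$, and then to $x'$. The first leg has its old length, and the second is shorter than $2e\le r/2$.

From $x'$, follow the relays down to $\pi(x)$ and pass to its copy at $t$. The total length is at most $\delta_{ax}+2e+\delta_{x\pi(x)}$, which proves (7).

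**Step 4: repairing the routes.** A *piece* of a route is a maximal run of objects that were placed at $t$ before the split, together with the objects immediately before and after the run, if any. These adjacent objects are stations at proper ancestors of $t$. Different pieces share no leg. Consider a piece of length $\lambda$.

Suppose first that some crossing in the piece has height greater than $\lambda$. By (6), the whole piece lies in the corresponding ball $B_z$, and it lies within $2R$ of the root. The piece then has no terminal, and each of its stations that went to a child was doubled. Use the copies at child $0$ throughout. This does not change the length.

Otherwise all its crossings have height at most $\lambda$. Take the first bad leg $ab$, with crossing $x$. Take the last bad leg $\hat a\hat b$ of the piece that is assigned to the same spoke, with crossing $\hat x$. The two legs may coincide. Replace the part from $a$ to $\hat b$ by:

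1. the connection (7) from $a$ to $\pi(x)$;
2. the relays at child $0$ from $\pi(x)$ to $\pi(\hat x)$;
3. the reverse of the connection (7) from $\hat b$ to $\pi(\hat x)$.

The old part has length at least $\delta_{ax}+\delta_{x\hat x}+\delta_{\hat x\hat b}$. Since the spoke is a shortest path, the new part exceeds this by at most $3\theta\lambda+2\theta\lambda+3\theta\lambda$.

Continue in the same way from $\hat b$. Each spoke is used at most once, so the piece grows by at most $8s\theta\lambda=\eta\lambda$. This gives (iv).

**Step 5: sizes.** In both cases, the bounds above show that $|C|$ and the number of stations at $t$ are polynomial in $k\gamma^{-1}\log U$, and hence at most $\omega$. Every spoke node other than a root, and every sealed ball, lies in some $B_z$. Each child therefore has at most
$$\tfrac34|P|+s(\xi|P|+1)+\eta|P|\le\tfrac78|P|$$
stations. This gives (i) and completes the proof. □

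### Proof of Proposition 3

Put $j=1+\lceil\log_2(n+1)\rceil$ and $\gamma=\varepsilon/(2j)$, and take $k$ from Proposition 1. Start with $(X_0,Q_0)=(X,Q)$. At stage $i$, let $e_i=|X|-|X_i|$ be the number of stations saved so far. Apply Proposition 1 to $(X_i,Q_i)$, obtaining $Z$, $Y$ and $X'$.

If $|Y|/k\le e_i$, apply Proposition 2 with accuracy $1/k\le\gamma$ and stop. The layout costs at most $|X_i|+|Y|/k\le|X|$.

Otherwise put $X_{i+1}=X'$, and let $Q_{i+1}$ be the set of preserved demands. Then $e_{i+1}\ge e_i+|Y|/k>2e_i$, so $e_{i+1}\ge2e_i+1$.

Since $e_i\le n$, the process stops after at most $j$ stages. It retains at least a fraction $(1-\gamma)^j\ge1-\varepsilon$ of the flow, and multiplies the lengths of the retained routes by at most $(1+\gamma)^j\le1+\varepsilon$. □

### Proof of Proposition 4

Put $g=\lceil20/\varepsilon\rceil$. By Chang et al. (2023, Theorem 1.2), there are $O(g^3\log g)$ edge-weighted trees $T$, each containing $N$ among its vertices, such that
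$$\delta_{od}\le\min_T\delta_T(o,d)\le(1+1/g)\delta_{od}\qquad\text{for all }o,d\in N.$$
Their proof constructs the trees in polynomial time. Root each tree, regard its edges as line segments, and attach an infinite ray above the root.

Fix a scale $x=(1+1/g)^j\le U^2$ with $j\ge0$, and put $\ell=(1+1/g)x$. Mark all points whose signed depth is a multiple of $x/g$. Let $o^T_i$ be the $i$th marked point at or above $o$ in $T$. Its tree distance from $o$ lies in $[(i-1)x/g,\ ix/g)$. Define label sets of constant size by
$$\Lambda_o=\{(T,i,o^T_i):1\le i\le g\},\qquad\Lambda'_d=\{(T,i,d^T_{i'}):i,i'\ge1,\ i+i'\le g\}.$$

If these sets meet, then $\delta_{od}<x$. Conversely, suppose $\delta_T(o,d)\le(1-4/g)x$ for some $T$. The first marked point at or above the lowest common ancestor of $o$ and $d$ is then $o^T_i=d^T_{i'}$ with $i+i'\le g$, so the sets meet. Disjointness therefore implies
$$\ell<\frac{(1+1/g)^2}{1-4/g}\,\delta_{od}\le(1+\varepsilon)\delta_{od}.$$

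Color the labels red or blue, independently and uniformly. Let $V$ consist of the nodes $o$ with $\Lambda_o$ entirely red, and $V'$ of the nodes $d$ with $\Lambda'_d$ entirely blue. Then $(V,V',\ell)$ satisfies (i).

A pair with $x\le\delta_{od}<\ell$ has disjoint label sets, so it lies in $V\times V'$ with probability bounded below by a positive constant. The method of conditional expectations finds a coloring that captures a constant fraction of the pairs not yet captured. Thus $O(\log n)$ colorings suffice for each of the $O(\log U)$ scales. Finally, add the transposed triples. □

### Proof of Proposition 5

Fix a completion and put $\Gamma=\kappa(5\tau)^\beta$. For a triple $(V,V',\ell)\in\mathcal R$, a station $u\in A$ and a node $o\in V\cap M$ with $w_o>0$, define
$$\Omega(o,V,u)=\sum\{w_{o'}:o'\in V\cap M,\ a_{o'}(u)\le a_o(u)\}.$$
Put
$$\sigma_o=\Gamma\sum_{(V,V',\ell)\in\mathcal R:\ o\in V}\ \sum_{u\in A}\frac{w_o}{\Omega(o,V,u)},$$
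and put $\sigma_o=0$ if $w_o=0$.

For fixed $V$ and $u$, order the nodes by $a_o(u)$. Then $\Omega(o,V,u)$ is at least the population of the prefix ending at $o$. Populations are integers with sum at most $U^2$, so the harmonic bound gives
$$\sigma:=\sum_{o\in M}\sigma_o\le\bar\sigma:=\Gamma|\mathcal R|H\omega(1+2\ln U).$$

We claim that, for all $o\in M$, $d\notin M$ and $b\in\mathcal V^A$,
$$\phi(o,a_o;d,b)\le\sigma_o\Psi(d,b).\tag{8}$$
Suppose the left side is positive. Choose a triple containing $(o,d)$ with $\ell=\tilde\delta_{od}$, and a station $u$ with $a_o(u)+b(u)\le\tau\ell$.

Consider any $o'\in V\cap M$ with $a_{o'}(u)\le a_o(u)$. Since $\tilde\delta_{o'd}\ge\ell$, it contributes $f_{o'd}$ to $\Psi(d,b)$. Moreover,
$$\delta_{o'd}\le a_{o'}(u)+a_o(u)+\delta_{od}\le2\tau\ell+\delta_{od}\le5\tau\delta_{od}.$$
Definition 2 then gives $f_{o'd}\ge f_{od}w_{o'}/(\Gamma w_o)$. Summing over $o'$ yields
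$$\Psi(d,b)\ge\frac{f_{od}\,\Omega(o,V,u)}{\Gamma w_o},$$
which proves (8).

If $\sigma=0$, then $\Psi=0$ and the empty list is a sketch. Otherwise draw $m\ge\bar\sigma$ nodes independently, choosing $o$ with probability $\sigma_o/\sigma$. For each draw, record $(o,a_o,\sigma/(m\sigma_o))$.

For fixed $(d,b)$, the sum in (3) has mean $\Psi(d,b)$. By (8), each term lies in $[0,\sigma\Psi(d,b)/m]$. The Chernoff bound shows that its relative error exceeds $\zeta$ with probability at most $2\exp(-\zeta^2m/(3\bar\sigma))$. There are at most $n|\mathcal V|^{H\omega}$ choices of $(d,b)$. Hence, for a suitable
$$m=O(\zeta^{-2}\bar\sigma H\omega\log U),$$
some sample has relative error at most $\zeta$ for all of them.

Every positive $\sigma_o$ is at least $U^{-2}$, so the multipliers lie in $[1/m,U^2]$. Rounding them up to multiples of $\zeta/m$ increases each by a factor of at most $1+\zeta$. This gives (3). □

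### Proof of Proposition 6

The numbers of contexts, matrices, pairs $(d,b)$ and possible sketches are all $2^{\operatorname{poly}(\omega,\log U)}$. The same bound follows for stored completions and for candidates. Condition (3) can be checked by enumeration, and Proposition 5 guarantees that a sketch is found. This proves the running time.

Let $L$ have width $\omega$ and cost at most $p$. For $j=H,H-1,\dots,0$, we replace the subtrees at depth $j$, one at a time, by stored completions. When we reach a vertex, its subtree is a candidate, because the subtrees at its children have already been replaced. Replace it by the completion stored for its signature and the current matrix $J$.

Let $M$ be the cell of this vertex. The replacement preserves the cost and $I$, and hence also $J$ and every $b_d$. Its effect on the counted flow is as follows.

- Demands with no end in $M$ are unaffected.
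- The total counted flow within $M$ does not decrease, by the choice of the stored completion.
- For each $d\notin M$, the counted flow between $M$ and $d$ retains at least a fraction $(1-\zeta)/(1+3\zeta)\ge1-4\zeta$, because the two completions share a sketch.

Partition $N$ into the cells at depth $j$ and one further block for all remaining nodes. During round $j$, the counted flow within a block does not decrease. The counted flow between two blocks is affected by at most two replacements. Each round therefore retains at least a fraction $(1-4\zeta)^2$ of the total.

At the end we have a stored layout with counted flow at least
$$(1-4\zeta)^{2(H+1)}\operatorname{cnt}(L)\ge(1-\varepsilon)\operatorname{cnt}(L).\qquad\square$$

### Proof of Proposition 7

Part (a) adapts the star reduction of Hajiaghayi and Jain (2006). Part (c) compares two nearly identical planar graphs, in the spirit of Abboud and Dahlgaard (2016).

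Take a DkS instance with vertices $1,\dots,m$, edge set $E_0$ and parameter $k$, and put $p=2k$. Each construction has, for every $i$, a path $o_ib_ia_i$ with edge lengths $r/2$ and $r$. Only pairs $\{o_i,o_j\}$ have flow. We ensure two properties at both tolerances, $1$ and $1+\varepsilon$:

- **(P1)** If $ij\in E_0$, the pair has unit flow. It is covered exactly when $b_i,a_i,a_j,b_j$ are all stations.
- **(P2)** If $ij\notin E_0$, the pair either has no flow, or has unit flow and needs four specified stations. These quadruples are pairwise disjoint and contain no node $a_l$ or $b_l$.

These properties suffice. By (P1), $\mathrm{OPT}_1$ is at least the DkS optimum. Suppose $X$ covers $u$ non-edges of unit flow. By (P2), at most $k-2u$ indices $i$ have both $a_i,b_i\in X$. Take these indices and add the ends of $u$ edges that they do not induce, or of all such edges if there are fewer. We obtain at most $k$ vertices inducing at least $\min\{|E_0|,\operatorname{val}_{1+\varepsilon}(X)\}$ edges.

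To verify the properties, we use the fact that a vehicle must stop between two consecutive edges of total length greater than $r$.

*(a)* Take $r=10$, and join every $a_i$ to a common center by an edge of length $5$. Give unit flow to the pairs in $E_0$ only. Both properties are immediate.

*(b)* Start from the tree in (a). For each $ij\notin E_0$, add a separate $o_i$–$o_j$ path of five edges, each of length $6$. Give every pair $\{o_i,o_j\}$ unit flow.

For a non-edge the distance is $30$, and every other path has length at least $40$. The four internal nodes of its own path are therefore needed. For an edge the distance is $40$, and every path other than the tree path has length at least $60$. Both properties follow for $\varepsilon<1/3$.

*(c)* Draw all segments between the points $(i,i^2)$, $1\le i\le m$, which we call *corners*. Place nodes at the corners, at all crossings, and at the midpoint of each uncrossed segment. This gives a plane graph $T$ with all corners on its outer face.

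All coordinates are rationals with polynomially bounded numerators and denominators. A path between two corners, other than their segment, visits a node off that segment. It is therefore longer than the segment by an inverse polynomial amount. After scaling by a polynomial and rounding, the edge lengths are integers of size at least $4$, and each segment is shorter by at least $3$ than every other path between its ends. Let $r$ be twice the total edge length.

Use two copies of $T$. The *front* copy has corners $a_1,\dots,a_m$. The *back* copy has corners $o_1,\dots,o_m$ and is modified as follows.

1. Lengthen every edge at a corner by $3r/2$.
2. For $i<j$, change the length of the first edge of segment $ij$ at $o_i$ by $+1$ if $ij\in E_0$, and by $-1$ otherwise.
3. Subdivide every edge at a corner twice, at distances $r/2+1$ and $r+2$ from that corner.

The three resulting edges have lengths in $(r/2,r]$. Draw the front copy inside a disk and a mirror image of the back copy outside it, joined by the paths $a_ib_io_i$. The network is planar. Give every pair $\{o_i,o_j\}$ unit flow.

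Let $c_{ij}\le r/2$ be the length of segment $ij$ in $T$. The corresponding $o_i$–$o_j$ path has length $3r+c_{ij}$ in front and $3r+c_{ij}\pm1$ in back. Any other path that avoids the remaining nodes $o_l$ has length at least $3r+c_{ij}+1$. A path through another $o_l$ has length at least $6r$.

The shortest path is thus unique. It runs in front if $ij\in E_0$, and in back otherwise. In front, the stations $b_i,a_i,a_j,b_j$ are necessary and sufficient. In back, the four subdivision nodes of segment $ij$ are necessary. This proves (P1) and (P2) for $\varepsilon=0$.

In (b) and (c), all distances between the nodes $o_i$ are within a factor $4/3$ of each other. With population $1$ at these nodes and $0$ elsewhere, the unit flows are $(\beta,(4/3)^\beta)$-gravity flows. □
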